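\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hpm}{H_p^{\min}}
\newcommand{\ph}{\varphi}

\title{Elementary counterexamples to maximal $p$-norm\\
multiplicativity for all $p>1$ from Slater determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each $1<p\le\infty$ and all sufficiently large $d$, we write down a
quantum channel with output dimension $d$ whose minimum output R\'enyi
entropy of order $p$ is at least $\ln d-2.1$, while that of its tensor square
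is at most $\ln d$ plus a constant depending only on $p$. This recovers the
theorem of Hayden and Winter, including the size of the violation and the
dependence of the error terms on $p$. The proof uses two short calculations
with swap operators in place of concentration of measure, nets and random
matrices. The channel depends on $p$, and its input and environment dimensions
are at least exponential in $d$.
\end{abstract}

\section{Introduction}

Can entangled codewords help to send classical information through a quantum
channel? The coding theorem of Holevo~\cite{H98} and Schumacher and
Westmoreland~\cite{SW97} made this a question about additivity, and
Shor~\cite{Sh04} reduced it to the additivity of the minimum output entropy.
A natural way to approach that entropy is through the R\'enyi entropies
\[
 H_p(\rho)=\frac{1}{1-p}\ln\Tr\rho^p=-q\ln\|\rho\|_p,
 \qquad q=\frac{p}{p-1},
\]
which tend to the von Neumann entropy $H$ as $p$ decreases to $1$. (For
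$p=\infty$, use the last expression with $q=1$.) For a channel $\cN$, let
$\nu_p(\cN)$ be the largest $p$-norm of an output state. By convexity it is
attained on a pure input. The minimum output R\'enyi entropy is then
$\Hpm(\cN)=-q\ln\nu_p(\cN)$. Amosov, Holevo and Werner~\cite{AHW00}
conjectured that $\nu_p$ is multiplicative, that is,
\begin{equation}\label{eq:conj}
 \Hpm(\cN_1\ox\cN_2)=\Hpm(\cN_1)+\Hpm(\cN_2).
\end{equation}

The conjecture was refuted for $p>4.79$ by Werner and Holevo~\cite{WH02}, for
$p>2$ by Winter~\cite{W07}, and for all $p>1$ by Hayden and
Winter~\cite{HW08}. Hastings~\cite{Has09} then settled the case $p=1$. The
result that concerns us is the main theorem of~\cite{HW08}. For
$1<p\le\infty$ and large $d$, it provides a channel $\cN$ with output
dimension $d$ such that
\begin{equation}\label{eq:HW}
 \Hpm(\cN)\ge\ln d-\gamma-\tfrac12-\ln2,
 \qquad
 H_p\big((\cN\ox\bar\cN)(\Phi)\big)\le\ln d+\cO(1+q\ln q).
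\end{equation}
Here $\gamma$ is any constant greater than $3$, $\bar\cN$ is the complex
conjugate channel and $\Phi$ is a maximally entangled input. The two sides of
Eq.~(\ref{eq:conj}) thus differ by $\ln d$ up to a constant depending on $p$,
which is as much as they can.

Hayden and Winter analyze a random subspace using a Lipschitz estimate, Levy's
lemma, a net and the largest eigenvalue of a random matrix. The shortest proof
we know of a violation of this size is that of Aubrun, Szarek and
Werner~\cite{ASW10}. It replaces most of these steps by an appeal to Milman's
form of Dvoretzky's theorem, which itself rests on concentration and nets.
Collins and Nechita~\cite{CN11} gave an approach through free probability.

Explicit examples have followed another route. Grudka, Horodecki and
Pankowski~\cite{GHP10} used the antisymmetric subspace for $p>2$. Derksen and
Lovitz~\cite{DL25} reached all $p>1$ using the complement of a symmetric
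subspace. Both arguments are short, but the subspaces contain states of
Schmidt rank two, so the violation is bounded. Explicit channels with
arbitrarily large violations, even at $p=1$, have recently been obtained from
Haagerup's inequality and finite models of free groups~\cite{SG26,ZCW26},
with considerably longer proofs.

In this paper we prove Eq.~(\ref{eq:HW}) by linear algebra. For all integers
$m\ge1$ and $1\le n<d$, we construct a channel $\cN=\bar\cN$ with output
dimension $d$ and the following two properties. The spectrum of every output
is majorized by
\begin{equation}\label{eq:lambda}
 \lambda=\frac{1}{m+n}\,(m,\underbrace{1,\dots,1}_{n},0,\dots,0),
\end{equation}
and $(\cN\ox\cN)(\Phi)$ has an eigenvalue of at least
\begin{equation}\label{eq:t}
 t=\frac{m}{m+n}\Big(1-\frac nd\Big).
\end{equation}
With $n\approx d/2$ and $m\approx(n/q)^{1/p}$, the first entry of $\lambda$
is too small to affect $H_p(\lambda)\approx\ln d$. Two copies of the channel
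nevertheless produce an eigenvalue of the same order as that entry, rather
than its square. This gives Theorem~\ref{thm:main}. Unlike the random
channels of~\cite{HW08}, ours have very large inputs and environments; those
dimensions play no part in Eq.~(\ref{eq:HW}).

Several of the ingredients are known, although we prove all that we use. The
two-copy estimate, Lemma~\ref{lem:two}, is due to Hayden and Winter. For
$m=n=1$ our subspace is that of~\cite{GHP10}, and for $n=1$ it belongs to the
family of~\cite{DL25}. Lemma~\ref{lem:star} is a consequence of the classical
description of the spectrum of the Jucys--Murphy elements~\cite{J74,M81} (see
also the star graph in~\cite{KSV25}), and our proof is a standard highest
weight argument. In the language of representation theory, our subspace arises
by adding one box to a rectangular Young diagram. The minimal output entropies
of channels that add or remove a box are the subject of recent work by
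Reuvers~\cite{R26}, and we claim no priority for the one-copy bound,
Lemma~\ref{lem:one}. Our contribution is to observe that rectangles yield the
full Hayden--Winter theorem, and that they can be handled directly, with no
representation theory assumed.

Section~\ref{sec:anti} treats the case $m=1$, which is enough for $p>2$.
Section~\ref{sec:main} gives the general construction and proves the theorem.
Section~\ref{sec:vn} looks at the same examples at $p=1$.

\medskip\noindent
\textbf{Notation:} Hilbert spaces are finite dimensional, and $|A|=\dim A$.
The reduced state of a unit vector $\ph\in A\ox B$ on $A$ is $\ph^A$. A
subspace $S\subset A\ox B$ defines the channel $\cN(\rho)=\Tr_B\rho$ on states
supported in $S$. We call a subspace \emph{real} if it is closed under complex
conjugation in the standard basis, or equivalently if it has an orthonormal
basis of real vectors $\ph_a$. For a real space $S$ we put
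$\Phi_S=|S|^{-1/2}\sum_a\ph_a\ox\ph_a$, and we use the same symbol for the
corresponding density operator. If $A$, $B$ and $S$ are real, then
$\bar\cN=\cN$.

\section{Antisymmetric channels: $p>2$}\label{sec:anti}

Two copies of a channel have a large output eigenvalue whenever the subspace
fills a large fraction of $A\ox B$.

\begin{lemma}[Hayden and Winter]\label{lem:two}
If $A$, $B$ and $S\subset A\ox B$ are real, then $(\cN\ox\cN)(\Phi_S)$ has an
eigenvalue of at least $|S|/(|A||B|)$.
\end{lemma}
\begin{proof}
After reordering the factors, $\Phi_A\ox\Phi_B=\Phi_{A\ox B}$. Extending a
real orthonormal basis of $S$ to one of $A\ox B$ shows that the overlap of
this vector with $\Phi_S$ is $\sqrt{|S|/(|A||B|)}$. Discarding the two copies
of $B$ cannot decrease the squared overlap, so
$\bra{\Phi_A}(\cN\ox\cN)(\Phi_S)\ket{\Phi_A}\ge|S|/(|A||B|)$.
\end{proof}

From now on $A=\mathbb C^d$ and $1\le n<d$. The \emph{Slater determinant} of
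any vectors $u_1,\dots,u_n\in A$ is
\[
 \omega=u_1\wedge\dots\wedge u_n
 =\sum_{\pi}\operatorname{sgn}(\pi)\,u_{\pi(1)}\ox\dots\ox u_{\pi(n)}.
\]
Number the factors of $A\ox A^{\ox n}$ from $0$, and let $F_\ell$ swap factors
$0$ and $\ell$. Every permutation of the factors is, in exactly one way, a
permutation fixing factor $0$ followed by one of $I,F_1,\dots,F_n$. Hence, for
$x\in A$,
\begin{equation}\label{eq:wedge}
 \Big(I-\sum_{\ell=1}^nF_\ell\Big)(x\ox\omega)
 =x\wedge u_1\wedge\dots\wedge u_n .
\end{equation}
The right-hand side changes sign under each $F_\ell$, and it vanishes if $x$
is one of the $u_i$.

As a first example, take $B=\wedge^nA$ and $S=\wedge^{n+1}A$. By the Pauli
principle (the case $m=1$ of Lemma~\ref{lem:one} below), no output eigenvalue
exceeds $1/(n+1)$. Together with Lemma~\ref{lem:two}, this gives
\[
 \nu_p(\cN)^2\le(n+1)^{2/p-2},\qquad
 \nu_p(\cN\ox\cN)\ge\frac{1-n/d}{n+1}.
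\]
For $p>2$ and $d$ much larger than $n$, multiplicativity fails. To go below
$p=2$, we need a larger subspace in which only \emph{one} Schmidt coefficient
can be large. It turns out to be enough to repeat the Slater determinant.

\section{Repeated Slater determinants: all $p>1$}\label{sec:main}

Fix an integer $m\ge1$ and define the real space
\[
 B=\operatorname{span}\big\{(u_1\wedge\dots\wedge u_n)^{\ox m}:
 u_1,\dots,u_n\in A\big\}\subset A^{\ox mn}.
\]
The space $A\ox A^{\ox mn}$ consists of factor $0$ followed by $m$ blocks of
$n$ factors each. In any orthonormal basis of $A$, the sum of the swaps with
factor $0$ can be written as
\begin{equation}\label{eq:J}
 J=\sum_{\ell=1}^{mn}F_\ell=\sum_{i,j=1}^d\ketbra ij\ox E_{ji},
 \qquad\text{where}\quad E_{ji}=\sum_{\ell=1}^{mn}\ketbra ji_\ell .
\end{equation}
Our channel $\cN$ will be the one defined by the subspace $S$ of the next
lemma.

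\begin{lemma}\label{lem:proj}
The operator $P=(mI-J)/(m+n)$ preserves $A\ox B$, and acts there as the
orthogonal projector onto a real subspace $S$. Moreover,
$|S|/(|A||B|)=t$, with $t$ as in Eq.~(\ref{eq:t}).
\end{lemma}
\begin{proof}
By its definition, $B$ is preserved by $g^{\ox mn}$ for every matrix $g$.
Taking $g=I+\epsilon\ketbra ji$ and differentiating at $\epsilon=0$ shows that
$E_{ji}$ preserves $B$. So $J$ preserves $A\ox B$.

Write $mI-J=L=\sum_{a=1}^mL_a$, where
$L_a=I-\sum_{\ell\in\text{block }a}F_\ell$, and consider a vector
$v=x\ox\omega^{\ox m}$ with $\omega=u_1\wedge\dots\wedge u_n$. By
Eq.~(\ref{eq:wedge}), $L_av$ changes sign under each swap in $L_a$, so
\[
 L_a^2v=(n+1)L_av .
\]
If $\ell$ lies in a block $b\ne a$, then $F_\ell v$ is a sum of terms in which
factor $0$ holds one of the $u_i$ and block $a$ still holds $\omega$. By
Eq.~(\ref{eq:wedge}) again, $L_a$ annihilates each such term. Therefore
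\[
 L_aL_bv=L_av\qquad(b\ne a).
\]
Summing over $a$ and $b$ gives $L^2v=\big((n+1)+(m-1)\big)Lv$. The vectors $v$
span $A\ox B$, so $P^2=P$ there. Since $P$ is real and symmetric, it is the
orthogonal projector onto a real subspace. Finally,
$\Tr_AJ=\sum_iE_{ii}=mn\,I$, so
\begin{equation}\label{eq:partial}
 \Tr_AP=\frac{md-mn}{m+n}\,I=td\,I .
\end{equation}
Taking the trace over $B$ gives $|S|=td\,|B|$.
\end{proof}

It remains to control the outputs of a single copy. This comes down to the
following fact: if factor $0$ is confined to $k$ dimensions, then $J$ is at
least $1-k$, however many swaps it contains.

\begin{lemma}\label{lem:star}
If $Q$ is an orthogonal projector of rank $k\ge1$ on $A$, acting on factor
$0$, then $QJQ\ge(1-k)Q$.
\end{lemma}
\begin{proof}
Choose the basis so that $Q=\sum_{i\le k}\ketbra ii$. Let $\mu$ be an
eigenvalue of $QJQ$ on the range of $Q$, and let $W$ be its eigenspace there.
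For $i<j\le k$, put
\[
 R_{ij}=\ketbra ij\ox I+I\ox E_{ij}.
\]
This operator treats all the factors alike, so it commutes with $J$. It also
commutes with $Q$, and hence preserves $W$. Each $R_{ij}$ lowers the sum of
the labels of a product basis vector, so all sufficiently long products of
these operators vanish. Starting anywhere in $W$ and applying them for as long
as the result is nonzero, we reach a nonzero $\psi\in W$ annihilated by every
$R_{ij}$.

Write $\psi=\sum_{i\le r}\ket i\ox\psi_i$ with $\psi_r\ne0$ and $r\le k$. For
$i<r$, the $\ket i$ component of $R_{ir}\psi=0$ reads $E_{ir}\psi_i=-\psi_r$.
By Eq.~(\ref{eq:J}), the $\ket r$ component of $QJ\psi=\mu\psi$ is therefore
\[
 \mu\psi_r=\sum_{i\le r}E_{ir}\psi_i=E_{rr}\psi_r-(r-1)\psi_r .
\]
Since $E_{rr}\ge0$, we conclude that $\mu\ge1-r\ge1-k$.
\end{proof}

\begin{lemma}\label{lem:one}
For every unit vector $\ph\in S$ and $1\le k\le d$, the $k$ largest
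eigenvalues of $\ph^A$ sum to at most $(m+k-1)/(m+n)$. Consequently, for
$1<p<\infty$,
\begin{equation}\label{eq:one}
 \Tr(\ph^A)^p\le\frac{m^p+n}{(m+n)^p}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ project onto eigenvectors for the $k$ largest eigenvalues, whose sum
is $w=\bra\ph Q\ket\ph$. The vector $Q\ph$ lies in $A\ox B$, where
$\ketbra\ph\ph\le P$. So Lemma~\ref{lem:star} gives
\[
 w^2\le\bra\ph QPQ\ket\ph
 =\frac{mw-\bra\ph QJQ\ket\ph}{m+n}\le\frac{m+k-1}{m+n}\,w ,
\]
which is the first claim. It says that the decreasingly ordered spectrum $x$
of $\ph^A$ is majorized by the vector $\lambda$ of Eq.~(\ref{eq:lambda}): the
partial sums of $\lambda-x$ are nonnegative, and the total is zero. Convexity
and summation by parts then yield
$\sum_i(\lambda_i^p-x_i^p)\ge p\sum_ix_i^{p-1}(\lambda_i-x_i)\ge0$, which is
Eq.~(\ref{eq:one}).
\end{proof}

All that is left is to choose $m$ and $n$.

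\begin{theorem}\label{thm:main}
Let $1<p\le\infty$, $q=p/(p-1)$ and $d\ge2\lceil q\rceil$. Set
$n=\lfloor d/2\rfloor$ and $m=\lfloor(n/q)^{1/p}\rfloor$, with $q=m=1$ if
$p=\infty$. Then the channel $\cN=\bar\cN$ has output dimension $d$ and
satisfies
\begin{align}
 \Hpm(\cN)&\ge\ln d-1-\ln3,\label{eq:main1}\\
 H_p\big((\cN\ox\cN)(\Phi_S)\big)&\le\ln d+q\ln(8q).\label{eq:main2}
\end{align}
In particular, $2\Hpm(\cN)-\Hpm(\cN\ox\cN)\ge\ln d-5-q\ln(8q)$, so
Eq.~(\ref{eq:conj}) fails for all sufficiently large $d$.
\end{theorem}
\begin{proof}
Since $n\ge q$, we have $\frac12(n/q)^{1/p}\le m\le n$. For finite $p$ we also
have $m^p\le n/q$, so the right-hand side of Eq.~(\ref{eq:one}) is at most
$(1+1/q)\,n^{1-p}$. Hence
\[
 \Hpm(\cN)\ge\ln n-\frac{\ln(1+1/q)}{p-1}\ge\ln n-\frac1p .
\]
For $p=\infty$, the case $k=1$ of Lemma~\ref{lem:one} gives
$H_\infty^{\min}(\cN)\ge\ln(n+1)$. As $n\ge d/3$, Eq.~(\ref{eq:main1}) follows
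in both cases.

By Lemmas~\ref{lem:two} and~\ref{lem:proj}, the $p$-norm of
$(\cN\ox\cN)(\Phi_S)$ is at least
\[
 t=\frac m{m+n}\Big(1-\frac nd\Big)\ge\frac m{4n}\ge\frac{n^{-1/q}}{8q}.
\]
Its R\'enyi entropy is therefore at most $-q\ln t\le\ln n+q\ln(8q)$, which
proves Eq.~(\ref{eq:main2}).
\end{proof}

The theorem implies both inequalities in Eq.~(\ref{eq:HW}). Indeed,
$1+\ln3<2.1$ is smaller than the constant there, and $q\le1+q\ln q$ shows that
$q\ln(8q)=\cO(1+q\ln q)$ with an absolute implied constant.

\section{The examples at $p=1$}\label{sec:vn}

The proof is now complete, but it is natural to ask what the same channels and
the same input do for the von Neumann entropy. Both relevant spectra can be
found exactly.

For one copy, the vector $\lambda$ is attained. Let
$v=(\ket1\wedge\dots\wedge\ket n)^{\ox m}$. Then $S$ contains
\[
 (mI-J)\big(\ket{n+1}\ox v\big)
 =m\ket{n+1}\ox v-\sum_{i=1}^n\ket i\ox E_{n+1,i}\,v .
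\]
The vectors $v$ and $E_{n+1,i}\,v$ are mutually orthogonal, and
$\|E_{n+1,i}\,v\|^2=m\|v\|^2$. After normalization, the reduced state
therefore has spectrum $\lambda$. In particular,
$H_1^{\min}(\cN)\le\ln(n+1)$.

For two copies, $P$ commutes with $U^{\ox(mn+1)}$ for every unitary $U$ on
$A$, so $\sigma=(\cN\ox\cN)(\Phi_S)$ commutes with $U\ox\bar U$. It thus has
one eigenvalue on $\Phi_A$ and is constant on the orthogonal complement. By
Eq.~(\ref{eq:partial}), that eigenvalue is
$\Tr[(\Tr_AP)^2]/(d|S|)=t$.

Now fix $p>1$, take $m$ and $n$ from Theorem~\ref{thm:main}, and let $d$ grow.
Since $t\le n^{-1/q}$,
\[
 H(\sigma)\ge(1-t)\ln(d^2-1)=2\ln d-o(1),
 \qquad
 2H_1^{\min}(\cN)\le2\ln d-2\ln2+o(1).
\]
For large $d$, then, this input exhibits no violation at $p=1$, just as Hayden
and Winter found for their examples. Counterexamples at $p=1$ can be found
in~\cite{Has09,SG26,ZCW26}.

\section{Discussion}

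In the probabilistic proofs, the hard step is to pass from a typical input to
all inputs at once. Here that step is an operator inequality,
Lemma~\ref{lem:star}, and the bound it gives is exact. One consequence is that
small cases can be checked by hand. For $p=2$, $m=2$, $n=1$ and $d=7$, the
channel has input dimension $112$, and
\[
 \nu_2(\cN)^2=\frac59<\frac47\le\nu_2(\cN\ox\cN).
\]

The cost of the construction is its size. The environment satisfies
$\binom dn\le|B|\le\binom dn^m$, so the channels of Theorem~\ref{thm:main}
have inputs and environments at least exponentially large in $d$. The random
method shows that $|B|=d$ is possible, and that violations are typical. Our
argument gives neither of these additional facts. It would be interesting to
find an equally elementary construction with a violation of size
$\ln d-\cO(1)$, for each fixed $p>1$, in which all three dimensions are
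polynomial in $d$.

\end{document}
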